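# Aggregate Efficiency under Generic Homophily

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents who best respond to small samples of similar agents and treat these samples as representative, so correlation is generated by play itself. Agents have payoff-irrelevant positions and sample one another with Gaussian weights. Suppose the positions are a random fixed-dimensional projection of normalized characteristics with no dominant direction. Then, with high probability, play in *every* binary-action game spends almost all its time near the independent-sampling equilibria, on any horizon much longer than $\log^2N$. This holds from every initial condition, for every fixed sample size and strength of homophily. The reason is that, in a normally distributed population, every polarized steady state of every finite-action game is unstable. Among smooth, positive, thin-tailed densities on the line, this property characterizes the normal law. Required only of binary coordination games, at all strengths of homophily, it characterizes log-concavity.

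> *[T]he mean filial regression towards mediocrity was directly proportional to the parental deviation from it.* — Galton (1886)

## 1 Introduction

Consider a health authority deciding whether to regulate a social platform during a vaccination campaign. Each user sees the choices of a few others, reads them as a random poll, and acts on the result. The platform shows people others who resemble them. Those others were reacting to similar feeds, so the choices in a feed are correlated and errors can reproduce themselves. Will such echo chambers distort the vaccination rate for long, or will they dissolve unaided?

Mudekereza (2025) proposes an appealing answer. Generically, correlated sampling should produce the same behavior as independent sampling, and failures should be traced to forces such as homophily and platform design. The supporting theorem, however, does not reach the authority's problem. It draws the joint law of an $n$-sample from the whole simplex, independently of the game, and shows that the sample sum is nearly binomial with success probability $1/2$ as $n\to\infty$. It does not show that a given game is played efficiently, or that correlation produced by play goes away.

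We prove these stronger statements in a model where Nature draws *who resembles whom* and play determines the correlation. Our main result, Theorem 1, covers every binary-action game, sample size and inference procedure. When similarity is measured by a random projection of characteristics with no dominant direction, distortions typically last at most of order $\log^2N$ revisions per agent, whatever the initial profile. Homophily may be arbitrarily strong, and polarized equilibria may exist.

The mechanism is regression to the mean. In a normal population, an agent's contacts are on average more central than she is. If a pattern of behavior shifts slightly, the best responses to it therefore shift *further*, and no boundary between conventions can hold its place. Theorem 3 shows that in one dimension no other smooth, positive, thin-tailed density has this effect in all games. Table 1 summarizes.

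**Table 1: Populations and polarization** (smooth, positive, thin-tailed densities)

| Law of positions | Games | Polarized steady states |
|---|---|---|
| Any | Binary substitutes | None |
| Log-concave | Binary complements | All unstable |
| Normal (the generic case) | All | All unstable |
| Not normal, on the line | Some game with at most four actions | A stable one exists |
| Not log-concave, on the line, strong homophily | Some binary game with complements | A stable one exists |

*— Related literature:* We build on the sampling equilibria of Osborne and Rubinstein (2003) and Salant and Cherry (2020), and on their correlated version in Mudekereza (2025). Binomial concentration on the simplex goes back to Chevallier (2011); see also Fontana and Semeraro (2025). Frick, Iijima and Ishii (2022) study misperceived assortativity when types affect payoffs.

Morris (2000) and Pęski (2021) describe the outcomes that networks can sustain in coordination games. In the linear model of Golub and Jackson (2012), the effect of homophily is measured by a second eigenvalue. The closest dynamic results concern majority-like rules on expanders and two-block networks (Cooper, Elsässer and Radzik, 2014; Shimizu and Shiraga, 2019; Schoenebeck and Yu, 2020). For instance, Shimizu and Shiraga show that majority-of-three can remain polarized for exponential time once the second eigenvalue exceeds $3/4$. Bierwirth and Lengler (2026) find persistent boundaries in a spatial mean-field model. Theorem 1 allows nonmonotone responses and a second eigenvalue arbitrarily close to one.

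Several tools are borrowed. Differentiating a steady state to destabilize it is the idea of Casten and Holland (1978) and Matano (1979). Heilman and Tarter (2021) use its Gaussian form for noise-stable partitions. Normality of random projections is due to Sudakov (1978) and Diaconis and Freedman (1984). Our potential is of the type introduced by Hopfield (1984), and comparing two trajectories near a saddle follows Jin et al. (2017). The reduction to boundaries in Theorem 3 is in the spirit of Amari (1977), and its one-boundary case parallels the rank beliefs of Morris and Yildiz (2019).

*— Organization:* Sections 2 and 3 give the framework and the equilibrium concept. Section 4 establishes aggregate efficiency, and Section 5 characterizes its failure. Section 6 gives an application and Section 7 concludes. Proofs are in Appendix A.

## 2 Framework

### 2.1 Setup and Preliminaries

The actions are $0,1,\dots,K$. We identify them with the vertices $0,\mathbf e_1,\dots,\mathbf e_K$ of $\Delta=\{\theta\in\mathbb R_+^K:\sum_a\theta_a\le1\}$. Action $0$ pays zero. Action $a\ge1$ pays $\xi_a+u_a(\theta)$, where $\theta\in\Delta$ is the aggregate, $u_a$ is continuous, and the taste vector $\xi$ has a density.

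An agent observes $n$ actions with mean $z$. An *inference procedure* assigns to each $z$ a belief about $\theta$. For example, maximum likelihood (MLE) assigns the point mass at $z$. The agent best responds to this belief, and $s(z)\in\Delta$ denotes her choice probabilities, averaged over tastes. If the observations are independent with mean $\theta$, her expected action is
$$\sigma(\theta)=\mathbb E\,s(Z),\qquad nZ\sim\text{Multinomial}(n,\theta).$$
Thus $\sigma:\Delta\to\Delta$ is a Bernstein polynomial. We write $\sigma'$ for its Jacobian.

A *game* consists of payoffs, a taste distribution, a sample size and an inference procedure. It is *binary* if $K=1$. A binary game has *complements* if $\sigma'\ge0$ and *substitutes* if $\sigma'\le0$. The fixed points of $\sigma$ are the *sampling equilibria with statistical inference* (SESIs) of Salant and Cherry (2020). They form a nonempty compact set $\mathcal S$, which is the independent-sampling benchmark.

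### 2.2 Sampling Process

A *population* is a distribution $\pi$ of positions in $\mathbb R^d$. Positions affect neither payoffs nor tastes. Given a strength of homophily $\beta>0$, let
$$k(v,w)=e^{-\beta|v-w|^2/2},\qquad h(v)=\int k(v,w)\,\pi(dw),\qquad P_v(dw)=\frac{k(v,w)\,\pi(dw)}{h(v)}.$$
An agent at $v$ draws her contacts independently from $P_v$. This is logit choice of contacts with a quadratic cost of distance. Write $Pf(v)=\int f\,dP_v$.

A finite population of $N\ge2$ agents at $v_1,\dots,v_N$ has empirical distribution $\pi_N$. Objects built from $\pi_N$ carry the subscript $N$.

**Definition 1 (Regularity).** A population $\pi$ is *regular* if $\int d\pi/h<\infty$. Finite populations $\pi_N$ converge *regularly* to $\pi$ if they converge weakly and
$$\lim_{R\to\infty}\limsup_{N\to\infty}\int_{|v|>R}\frac{d\pi_N}{h_N}=0.$$

Regularity is what we mean by thin tails. It excludes remote enclaves whose members see only one another. Normal laws, compactly supported laws and their finite mixtures are regular. Remark 1 in the appendix gives further examples.

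### 2.3 Decision-Making Process

Each agent revises at the rings of an independent rate-one Poisson clock. She draws a fresh taste, observes the current actions of $n$ fresh contacts, and best responds. At the action profile $x=(x_1,\dots,x_N)$, her new action has mean $\sigma(z_i)$, where
$$z_i=\frac{\sum_jk(v_i,v_j)x_j}{\sum_jk(v_i,v_j)}.$$
Let $\bar x=\frac1N\sum_ix_i$. The *distortion* of $x$ is
$$D(x)=\min_{\theta\in\mathcal S}\Big\{|\bar x-\theta|+\frac1N\sum_i|z_i-\theta|\Big\}.\tag{1}$$
In a binary game, $D(x)<\epsilon$ implies that the aggregate is within $\epsilon$ of a SESI $\theta$. It also implies that the sample of a random agent is within $n\epsilon$, in total variation, of $n$ independent draws with mean $\theta$.

## 3 Equilibrium Concept

**Definition 2 (Steady State).** A *steady state* of a population $\pi$ is a measurable function $f:\mathbb R^d\to\Delta$ with
$$f=\sigma(Pf).\tag{2}$$
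It is *polarized* if it is not constant.

Steady states are real analytic, and one that is constant $\pi$-almost everywhere is constant. The constant steady states are exactly the SESIs.

If agents are weighted in proportion to $h$, then $f$ and $Pf$ have the same mean. The sample of a random agent then has the correct marginals, and its entries have covariance $\operatorname{Var}(Pf)$. With these weights, a steady state is a correlated sampling equilibrium (CoSESI) in the sense of Mudekereza (2025), with an endogenous correlation structure.

**Definition 3 (Stability).** Let $\pi$ be regular and $f$ a steady state. Define the compact operator $\mathcal J_f\phi=\sigma'(Pf)P\phi$ on $L^2(h\pi;\mathbb R^K)$. Then $f$ is *stable* if all eigenvalues of $\mathcal J_f$ have real part below one. It is *unstable* if some eigenvalue has real part above one.

This is linear stability for the mean dynamic $\dot f=\sigma(Pf)-f$. It matters because normal populations do have polarized steady states.

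**Observation 1.** *Let $d=1$, let $\pi$ be standard normal, and let agents follow the majority of three observations. A polarized steady state exists whenever $\beta>2$.*

## 4 Aggregate Efficiency

### 4.1 Main Result

Consider a sequence of societies of sizes $N\to\infty$. In each, agent $i$ has a vector of characteristics $a_i\in\mathbb R^m$ with $|a_i|=1$. The vectors and their dimension may depend on $N$. We assume only that
$$\frac1{N^2}\sum_{i,j}(a_i\cdot a_j)^2\longrightarrow0.\tag{3}$$
Equivalently, the largest eigenvalue of $\frac1N\sum_ia_ia_i^\top$ tends to zero: no direction is dominant.

Nature chooses which combinations of characteristics determine similarity. She draws a $d\times m$ matrix $\Gamma$ of independent standard normal entries, and positions are $v_i=\Gamma a_i$.

**Theorem 1 (Generic Aggregate Efficiency).** *Assume (3), and fix $d\ge1$, $\beta>0$ and $\eta\in(0,1)$. There are sets $\Omega_N$ of matrices, with $\mathbb P(\Gamma\in\Omega_N)\ge1-\eta$, that have the following property. For every binary game and every $\epsilon>0$, there is $C<\infty$ such that*
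$$\frac1T\int_0^T\mathbb P_x\big(D(x(t))\ge\epsilon\big)\,dt\;\le\;C\,(\log N)^2\Big(\frac1T+\frac1N\Big)\tag{4}$$
*for all $N$, all $\Gamma\in\Omega_N$, all initial profiles $x$ and all $T>0$.*

The sets $\Omega_N$ do not depend on the game. The theorem answers two questions.

1. *How long do inherited distortions last?* Taking $T=N$, the expected total time with $D\ge\epsilon$ during the first $N$ revisions per agent is $O(\log^2N)$.
2. *Do they return?* Letting $T\to\infty$, every stationary distribution gives $\{D\ge\epsilon\}$ probability $O(N^{-1}\log^2N)$.

With large samples, the benchmark becomes rational expectations.

**Corollary 1.** *In Theorem 1, fix binary payoffs, a taste distribution and $\epsilon>0$, and let agents use MLE. For every sufficiently large $n$, (4) holds with $\mathcal S$ in (1) replaced by the set of Nash equilibria.*

### 4.2 Proof Sketch and Robustness

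The proof has three parts. The first rules out stable polarization.

**Lemma 1 (Instability).** *Let $\pi$ be regular.*

1. *If $\pi$ is a nondegenerate normal law, every polarized steady state of every game is unstable.*
2. *If $\pi$ has a smooth, positive, log-concave density, every polarized steady state of every binary game with complements is unstable.*
3. *Binary games with substitutes have no polarized steady states.*

For a standard normal population, $P_v$ is centered at $\rho v$, where $\rho=\beta/(1+\beta)$ is also the second eigenvalue of $P$. Translating $f$ by $\delta$ translates $\sigma(Pf)$ by $\delta/\rho$. Displacements are therefore amplified, whatever the game.

The second part turns this local property of a continuum into a global property of finite populations.

**Theorem 2 (From Instability to Efficiency).** *Fix a binary game and let $\pi_N\to\pi$ regularly. Suppose every polarized steady state of $\pi$ is unstable. Then for every $\epsilon>0$ there is $C<\infty$ such that (4) holds for all $N$, $x$ and $T$.*

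In suitable coordinates, play in any binary game is a noisy descent of a bounded potential. The randomness of individual revisions pushes play away from unstable steady states. A distorted profile thus uses up potential of order at least $1/\log N$ within time of order $\log N$, which gives (4). Theorem 2 applies in all three cases of Lemma 1, so it also covers many nonnormal populations.

The third part shows that Nature's draw is nearly normal and has no remote enclaves.

**Lemma 2 (Genericity).** *Under (3), $\pi_N$ converges weakly in probability to the standard normal law. Moreover, for any unit vectors $a_1,\dots,a_N$,*
$$\mathbb E\int e^{|v|/2}\,\frac{\pi_N(dv)}{h_N(v)}\le C_0,$$
*where $C_0$ depends only on $d$ and $\beta$.*

## 5 Nongeneric Harmful Equilibria

Call a steady state *harmful* if it is stable and its aggregate $\int f\,d\pi$ is not a SESI. Such a state is polarized, and it can hold a finite population for a very long time.

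**Proposition 1 (Persistence).** *In any game, let $f$ be a stable steady state of a regular population $\pi$, and let $\pi_N\to\pi$ weakly. For every $\epsilon>0$ there is $c>0$ such that, for all large $N$ and some initial profile $x$,*
$$\mathbb P_x\Big(\big|\bar x(t)-\textstyle\int f\,d\pi\big|\le\epsilon\ \text{ for all }t\le e^{cN}\Big)\ge1-e^{-cN}.$$

On the line, the distributional assumptions of Lemma 1 are exactly the ones needed to exclude this.

**Theorem 3 (Characterization).** *Let $d=1$ and let $\pi$ have a smooth, positive density.*

1. *Fix any $\beta>0$ at which $\pi$ is regular. If $\pi$ is normal, every polarized steady state of every game is unstable. Otherwise, some game with three or four actions has a harmful steady state.*
2. *Suppose $\pi$ is regular at every $\beta$. If $\pi$ is log-concave, every polarized steady state of every binary game with complements is unstable, at every $\beta$. Otherwise, for every sufficiently large $\beta$, some such game has a harmful steady state.*

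The harmful games, including their sample sizes, depend on $\pi$ and $\beta$. Part 1 is therefore consistent with Theorem 1, where the game is fixed as the population approaches normality.

## 6 Application: Platform Design

Let there be one agent for each $a\in\{-1,1\}^m/\sqrt m$, so that $N=2^m$ and the left side of (3) is $1/m$. Take $d=1$, $u(\theta)=\theta$, tastes uniform on $[-1/2,-1/4]$, $n=4$ and MLE. An agent adopts if at least two of her four contacts do. Hence $\sigma(z)=6z^2-8z^3+3z^4$, and the SESIs are $0$, $(5-\sqrt{13})/6\approx0.23$ and $1$.

If the platform weights characteristics at random, Theorem 1 applies at every $\beta$. Suppose instead that it chooses $\Gamma=\sqrt m\,(1,0,\dots,0)$, which has the length of a typical draw. Positions are then $\pm1$, and an agent samples the other group with probability $\lambda=1/(1+e^{2\beta})$.

At $\lambda=0$, the state in which exactly one group adopts solves (2). Its linearization is zero, since $\sigma'(0)=\sigma'(1)=0$. By the implicit function theorem, a stable steady state lies nearby for all large $\beta$. Its aggregate is close to $1/2$, so it is harmful, and Proposition 1 applies. Almost all samples in it are unanimous, as in the worst correlation structure of Mudekereza (2025).

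The two designs give positions with asymptotically the same mean and variance. Yet distortions last polylogarithmic time under one and can last exponential time under the other. The example also shows that (3) cannot be dropped. In a society split equally between characteristics $a$ and $-a$, Nature's own draw produces two widely separated groups with positive probability.

## 7 Concluding Remarks

In this model, strong homophily alone does not make correlation neglect harmful in the long run. What matters is the shape of the population along the dimensions that determine similarity. A regulator can inspect that shape without knowing payoffs or inference procedures.

The results have limits. Sampling weights are Gaussian, positions are payoff irrelevant, and the constant in (4) is not explicit. With three or more actions we prove instability but not convergence, so cycles are not excluded. The converses in Theorem 3 are one-dimensional.

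## Appendix A: Proofs

### Preliminaries

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $k_v=k(v,\cdot)$. Then $\|k_v\|=1$, $y(v)=\langle y,k_v\rangle$, and $v\mapsto k_v$ is continuous. Put
$$y_f=\int f(v)k_v\,\pi(dv)\in\mathcal H^K,$$
so that $Pf=y_f/h$. Since $y_f$ is the convolution of $f\pi$ with a Gaussian, it determines $f$ $\pi$-almost everywhere.

Extend $\sigma$ to a bounded $C^1$ function on $\mathbb R^K$ with bounded derivative. For regular $\pi$ and $y,\psi\in\mathcal H^K$, define
$$b(y)=\int\sigma\Big(\frac{y(v)}{h(v)}\Big)k_v\,\pi(dv)-y,\qquad J(y)\psi=\int\sigma'\Big(\frac{y(v)}{h(v)}\Big)\psi(v)\,k_v\,\frac{\pi(dv)}{h(v)}.$$
The operator $J(y)$ is an integral of uniformly bounded finite-rank operators against a finite measure. It is therefore compact, and it is norm-continuous in $y$ by dominated convergence. Hence $b$ is $C^1$ with derivative $J-I$. When $K=1$, $J(y)$ is self-adjoint.

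A $\Delta$-valued $f$ agrees almost everywhere with a steady state if and only if $b(y_f)=0$. The map $S\psi=\psi/h$ is bounded from $\mathcal H$ to $L^2(h\pi)$, with $S^*\phi=y_\phi$. Since
$$\mathcal J_f=\sigma'(Pf)SS^*\qquad\text{and}\qquad J(y_f)=S^*\sigma'(Pf)S,$$
these two operators have the same nonzero eigenvalues.

For a profile $x$, put $y_x=\frac1N\sum_ix_ik_{v_i}$. Then $z_i=y_x(v_i)/h_N(v_i)$, and the process $y_t=y_{x(t)}$ satisfies
$$y_t=y_0+\int_0^tb_N(y_s)\,ds+M_t\tag{5}$$
for a martingale $M$. Jumps occur at total rate at most $N$ and have norm at most $\sqrt2/N$. When $K=1$, they have norm $1/N$, and $\mathbb E\|M_t\|^2\le t/N$.

**Lemma 3.** *Let $\pi_N\to\pi$ weakly.*

1. *Every sequence of profiles $x^N$ has a subsequence and a measurable $f:\mathbb R^d\to\Delta$ such that $y_{x^N}\to y_f$, $\bar x^N\to\int f\,d\pi$, and*
$$D(x^N)\to D(f):=\min_{\theta\in\mathcal S}\Big\{\Big|\int f\,d\pi-\theta\Big|+\int|Pf-\theta|\,d\pi\Big\}.$$
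2. *If $y^N\to y$, then $b_N(y^N)\to b(y)$.*
3. *If the convergence is regular, then $\pi$ is regular, $\sup_N\int d\pi_N/h_N<\infty$, and $y^N\to y$ implies $J_N(y^N)\to J(y)$ in operator norm.*

*Proof.* Weak convergence of finite measures implies convergence of the integrals of bounded continuous Banach-valued functions, by tightness and a partition of unity. In particular, $h_N\to h$ in $\mathcal H$, hence uniformly. So $y^N\to y$ implies $y^N/h_N\to y/h$ locally uniformly. With tightness, this gives part 2.

The same argument applies to the integrals in part 3 after multiplying by a continuous cutoff with compact support. Definition 1 makes the remaining tails uniformly small, and the tail bound passes to $\pi$.

For part 1, the measures $\frac1N\sum_ix^N_{i,a}\delta_{v_i}$, $a=1,\dots,K$, have sum at most $\pi_N$. Along a subsequence they converge weakly to measures with sum at most $\pi$. Let $f$ be the vector of their densities. The three limits then follow from the first paragraph. ∎

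**Remark 1.** Let $\pi$ have density $e^{-V}$ with $V$ convex, and put $s=1/(1+|v|)$. Integrating over the ball of radius $s$ about $(1-s)v$ gives $h(v)\ge cs^de^{-(1-s)V(v)}$. So $\pi$ is regular at every $\beta$ if $V$ grows at least like $|v|^{1+\alpha}$ for some $\alpha>0$.

Next, let the $v_i$ be independent draws from a regular $\pi$. Given $v_1=v$, the sum $X=\sum_{j\ge2}k(v,v_j)$ satisfies
$$\mathbb E\frac1{1+X}=\int_0^1\mathbb Et^X\,dt\le\int_0^1\big(1-h(v)+th(v)\big)^{N-1}dt\le\frac1{Nh(v)}.$$
Hence $\mathbb E\int_{|v|>R}d\pi_N/h_N\le\int_{|v|>R}d\pi/h$. By Markov's inequality, such samples converge regularly on events of probability arbitrarily close to one.

### Proof of Lemma 1

*Part 1.* Choose coordinates in which $\pi$ is centered with covariance $\operatorname{diag}(\gamma_1,\dots,\gamma_d)$. Then $Pf(v)=\mathbb Ef(Rv+W)$. Here $R$ is diagonal with entries $\rho_j=\beta\gamma_j/(1+\beta\gamma_j)\in(0,1)$, and $W$ is a nondegenerate normal vector that does not depend on $v$.

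Since $f$ is bounded, $Pf$ has a bounded gradient, and by (2) so does $f$. Differentiating (2) gives
$$\partial_jf=\rho_j\,\sigma'(Pf)\,P\partial_jf.$$
If $f$ is polarized, some $\partial_jf$ is nonzero. It is an eigenfunction of $\mathcal J_f$ with eigenvalue $1/\rho_j>1$.

*Part 2.* Write the density as $e^{-V}$, and let $f$ be polarized. For a unit vector $\omega$,
$$\omega\cdot\nabla Pf(v)=\beta\operatorname{Cov}_{P_v}(\omega\cdot w,f(w)).$$
The Brascamp–Lieb (1976) inequality gives $\operatorname{Var}_{P_v}(\omega\cdot w)\le1/\beta$. So $Pf$ and $f$ have bounded gradients.

Let $X_t$ be the stationary diffusion with drift $\beta(v-X_t)-\nabla V(X_t)$ and noise $\sqrt2\,dB_t$. Its law at each time is $P_v$. The covariance representation of Helffer and Sjöstrand (1994), in semigroup form, states that
$$\operatorname{Cov}_{P_v}(\omega\cdot w,f)=\int_0^\infty\mathbb E[\nabla f(X_t)\cdot Y_t]\,dt,\qquad \dot Y_t=-\big(\beta I+\nabla^2V(X_t)\big)Y_t,\quad Y_0=\omega.$$
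Convexity gives $|Y_t|\le e^{-\beta t}$. The inequality is strict for all $t>0$ on the event $\omega^\top\nabla^2V(X_0)\omega>0$. This event has positive probability, since otherwise $V$ would be affine in direction $\omega$ and $e^{-V}$ would not be integrable. Also $\nabla f(X_t)\ne0$ almost surely, because $f$ is analytic and nonconstant. Hence
$$|\nabla Pf|<P|\nabla f|\quad\text{everywhere}.$$

Let $\phi=|\nabla f|=\sigma'(Pf)|\nabla Pf|$. Then $\mathcal J_f\phi>\phi$ almost everywhere. With $\psi=S^*\phi$,
$$\langle J(y_f)\psi,\psi\rangle=\int(\mathcal J_f\phi)(P\phi)\,h\,d\pi>\int\phi\,(P\phi)\,h\,d\pi=\|\psi\|^2.$$
The compact self-adjoint operator $J(y_f)$ therefore has an eigenvalue above one.

*Part 3.* Let $\theta\in\mathcal S$ and let $f$ be a steady state. Then
$$\|S^*(f-\theta)\|^2=\int\big(\sigma(Pf)-\sigma(\theta)\big)(Pf-\theta)\,h\,d\pi\le0.$$
So $Pf\equiv\theta$, and $f\equiv\theta$. ∎

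### Proof of Theorem 2

By Lemma 3, $\Lambda=\sup_{N,y}\|J_N(y)-I\|$ is finite.

*Step 1: A potential.* Let $\Sigma(z)=\int_0^z\sigma$ and
$$\mathcal E_N(y)=\tfrac12\|y\|^2-\int h_N\,\Sigma(y/h_N)\,d\pi_N.\tag{6}$$
Then $\nabla\mathcal E_N=-b_N$, which is $\Lambda$-Lipschitz. Also $\mathcal E_N(y_x)\in[-1,1/2]$ for every profile. By Taylor's formula, the generator of the process maps $\mathcal E_N$ to at most $-\|b_N\|^2+\Lambda/(2N)$. Dynkin's formula gives
$$\mathbb E_x\int_0^T\|b_N(y_t)\|^2dt\le\frac32+\frac{\Lambda T}{2N}.\tag{7}$$

*Step 2: Reduction to an escape estimate.* We claim that there is $A>0$ such that, for all large $N$ and with $L=A\log N$,
$$D(x)\ge\epsilon\quad\Longrightarrow\quad\mathbb E_x\int_0^L\|b_N(y_t)\|^2dt\ge\frac1L.\tag{8}$$
Given (8), the Markov property and (7) yield
$$\int_0^T\mathbb P_x\big(D(x(t))\ge\epsilon\big)dt\le L\int_0^T\mathbb E_x\int_t^{t+L}\|b_N(y_s)\|^2ds\,dt\le L^2\Big(\frac32+\frac{\Lambda(T+L)}{2N}\Big).$$
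This proves (4) for large $N$. Enlarging $C$ covers the remaining $N$.

Suppose the claim fails for every $A$. Then, along a subsequence, there are initial profiles $x^N$ with $D(x^N)\ge\epsilon$ such that
$$(\log N)\;\mathbb E\int_0^{A\log N}\|b_N(y_t)\|^2dt\to0\qquad\text{for every fixed }A.\tag{9}$$
The remaining steps derive a contradiction.

*Step 3: Play stays near an unstable steady state.* Pass to a subsequence with a limit $f$ as in Lemma 3. By (5), (9), the Cauchy–Schwarz inequality and Doob's inequality,
$$\sup_{t\le A\log N}\|y_t-y_f\|\to0\quad\text{in probability, for every }A.\tag{10}$$
Lemma 3 and (9) now force $b(y_f)=0$. So we may take $f$ to be a steady state. Since $D(f)\ge\epsilon$, it is polarized, hence unstable.

Let $H=J(y_f)-I$. Choose a unit vector $\psi$ and $\kappa>0$ with $H\psi=\kappa\psi$. The spectrum of $H$ is countable, so we can choose $\mu\in(0,\kappa)$ outside it. From now on, $L=\mu^{-1}\log N$.

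Run an independent copy $y'_t$ from the same profile, with martingale $M'$. Put $U=y-y'$ and $\widetilde M=M-M'$. Then $\|U_t\|\le2$ and
$$U_t=\int_0^tH_sU_s\,ds+\widetilde M_t,\qquad H_s=\int_0^1J_N(y'_s+rU_s)\,dr-I.\tag{11}$$
By (10) and Lemma 3, $\delta_N=\sup_{t\le L}\|H_t-H\|\to0$ in probability.

*Step 4: The copies stay close.* Let $B=H-\mu I$. This operator is self-adjoint, and $\|Bw\|\ge g\|w\|$ for some $g>0$. The path $w_t=e^{-\mu t}(U_t-\widetilde M_t)$ is absolutely continuous, with $w_0=0$ and
$$\dot w_t-Bw_t=(H_t-H)w_t+e^{-\mu t}H_t\widetilde M_t.$$
Integrate the identity
$$\|\dot w-Bw\|^2=\|\dot w\|^2+\|Bw\|^2-\frac d{dt}\langle w,Bw\rangle$$
over $[0,L]$ to obtain
$$g^2\int_0^L\|w_t\|^2dt\le2\delta_N^2\int_0^L\|w_t\|^2dt+2\Lambda^2\int_0^Le^{-2\mu t}\|\widetilde M_t\|^2dt+\|B\|\,\|w_L\|^2.$$
With probability tending to one, $2\delta_N^2\le g^2/2$, so the first term on the right can be absorbed. The second has expectation $O(1/N)$. For the third, $\|w_L\|\le(2+\|\widetilde M_L\|)/N$. Therefore
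$$N\int_0^Le^{-2\mu t}\|U_t\|^2dt\quad\text{is bounded in probability.}\tag{12}$$

*Step 5: Revision noise forbids this.* Let $W_N=\sqrt N\int_0^Le^{-\kappa t}\,d\langle\psi,\widetilde M_t\rangle$. By (11) and $H\psi=\kappa\psi$,
$$W_N=\sqrt Ne^{-\kappa L}\langle\psi,U_L\rangle-\sqrt N\int_0^Le^{-\kappa t}\langle\psi,(H_t-H)U_t\rangle\,dt.$$
The first term is at most $2/\sqrt N$ in absolute value. The second tends to zero in probability by Cauchy–Schwarz and (12), since $\kappa>\mu$ and $\delta_N\to0$. So $W_N\to0$ in probability.

On the other hand, $W_N$ is the terminal value of a martingale with jumps at most $N^{-1/2}$. Its predictable quadratic variation is
$$\int_0^Le^{-2\kappa t}\,\frac1N\sum_i\big(q_i(t)+q_i'(t)\big)\psi(v_i)^2\,dt\le\frac1\kappa,$$
where $q_i$ and $q_i'$ are agent $i$'s switching rates in the two copies. Burkholder's inequality bounds $\mathbb EW_N^4$ uniformly. Hence $\mathbb EW_N^2\to0$.

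But $q_i\ge\sigma(z_i)(1-\sigma(z_i))$, and likewise for $q_i'$. So (10) and Fatou's lemma give
$$\liminf_N\mathbb EW_N^2\ge\frac1\kappa\int f(1-f)\psi^2\,d\pi.$$
The right side is positive. Indeed, polarization implies $0<Pf<1$. A nonconstant Bernstein polynomial with coefficients in $[0,1]$ maps $(0,1)$ into itself, so $0<f<1$. Finally, $\psi$ does not vanish $\pi$-almost everywhere, because $J(y_f)\psi\ne0$. This contradiction proves (8). ∎

### Proof of Lemma 2

Let $c_{ij}=a_i\cdot a_j$. The characteristic function of $\pi_N$ satisfies
$$\mathbb E\big|\widehat\pi_N(t)-e^{-|t|^2/2}\big|^2=\frac1{N^2}\sum_{i,j}\big(e^{-|t|^2(1-c_{ij})}-e^{-|t|^2}\big)\le\frac{|t|^2}{N^2}\sum_{i,j}|c_{ij}|\to0.$$
So every subsequence has a further subsequence along which, almost surely, $\widehat\pi_N(t)\to e^{-|t|^2/2}$ for almost every $t$. This gives weak convergence in probability, as in Diaconis and Freedman (1984).

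For the second assertion, fix a cube $Q=q+[0,1)^d$ with $q\in\mathbb Z^d$, and a unit vector $\omega$ with $\omega\cdot q=|q|$. The shift $\Gamma\mapsto\Gamma+\omega a_i^\top$ moves each $v_j$ to $v_j+c_{ij}\omega$. The Gaussian change of variables gives
$$\mathbb E\,\frac{\mathbf 1\{v_i\in Q\}}{\sum_jk(v_i,v_j)}=\mathbb E\,\frac{\mathbf 1\{v_i\in Q-\omega\}\,e^{-\omega\cdot v_i-1/2}}{\sum_jk(v_i+\omega,\,v_j+c_{ij}\omega)}.$$
If $v_i\in Q-\omega$, then $\omega\cdot v_i\ge|q|-\sqrt d-1$. If also $v_j\in Q-\omega$, the $j$th term of the denominator is at least $e^{-\beta(\sqrt d+2)^2/2}$. Summing over $i$,
$$\mathbb E\int_Q\frac{d\pi_N}{h_N}\le C_1e^{-|q|}\;\mathbb E\sum_{i:\,v_i\in Q-\omega}\frac1{\#\{j:v_j\in Q-\omega\}}\le C_1e^{-|q|},$$
where $C_1$ depends only on $d$ and $\beta$. Multiply by $e^{(|q|+\sqrt d)/2}$ and sum over $q$. ∎

### Proof of Theorem 1 and Corollary 1

Let $r_N(\Gamma)$ be the bounded-Lipschitz distance from $\pi_N$ to the standard normal law. By Lemma 2, $\mathbb Er_N\to0$. Define
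$$\Omega_N=\Big\{\Gamma:\ r_N(\Gamma)\le\frac{2\,\mathbb Er_N}\eta,\quad\int e^{|v|/2}\frac{d\pi_N}{h_N}\le\frac{2C_0}\eta\Big\}.$$
Markov's inequality gives $\mathbb P(\Gamma\in\Omega_N)\ge1-\eta$. Every selection $\Gamma_N\in\Omega_N$ produces populations that converge regularly to the standard normal law.

Fix a binary game and $\epsilon$. Let $C_N(\Gamma)\le N/\log^2N$ be the smallest constant for which (4) holds for all $x$ and $T$. Select $\Gamma_N\in\Omega_N$ with $C_N(\Gamma_N)\ge\frac12\sup_{\Omega_N}C_N$. By Lemma 1 and Theorem 2, $\sup_NC_N(\Gamma_N)<\infty$. This proves Theorem 1.

Under MLE, $\sigma$ is the Bernstein polynomial of the continuous best response $\theta\mapsto\mathbb P(\xi+u(\theta)>0)$, and converges to it uniformly. So for large $n$, every SESI is within $\epsilon/4$ of a Nash equilibrium. Applying Theorem 1 with $\epsilon/2$ proves Corollary 1. ∎

### Proof of Observation 1

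Here $\sigma(z)=3z^2-2z^3$, which we extend by $0$ and $1$. Let $\mathcal E$ be the potential (6) for $\pi$. It is coercive and weakly lower semicontinuous, so it has a minimizer $y$ on $h/2+\{\text{odd functions in }\mathcal H\}$.

On this affine space $b=-\nabla\mathcal E$ is odd, because $\sigma(1-z)=1-\sigma(z)$. Hence $b(y)=0$, and $f=\sigma(y/h)$ is a steady state with $f(0)=1/2$. At $h/2$, the Hessian $I-J$ has the odd eigenvector $S^*\phi$, where $\phi(v)=v$. Its eigenvalue is $1-\frac32\cdot\frac\beta{1+\beta}<0$. So $y\ne h/2$, and $f$ is polarized. ∎

### Proof of Proposition 1

The spectrum of $H=J(y_f)-I$ lies in the open left half-plane. Hence
$$Q(y)=\int_0^\infty\|e^{tH}(y-y_f)\|^2dt$$
is comparable to $\|y-y_f\|^2$, and $\langle\nabla Q(y),H(y-y_f)\rangle=-\|y-y_f\|^2$. Since $b$ is $C^1$, for small $r>0$ we have $\langle\nabla Q,b\rangle\le-\frac12\|y-y_f\|^2$ on $\{Q\le2r\}$.

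By Lemma 3 and the injectivity of $f\mapsto y_f$, we may shrink $r$ so that, for large $N$, $Q(y_x)\le2r$ implies $|\bar x-\int f\,d\pi|\le\epsilon$. Lemma 3 also gives $\sup_x\|b_N(y_x)-b(y_x)\|\to0$.

Let $\mathcal G$ be the generator of the process, so that $\mathcal GQ=\langle\nabla Q,b_N\rangle+O(1/N)$. Then $\mathcal GQ$ is bounded, and $\mathcal GQ\le-c_1<0$ on $\{r\le Q\le2r\}$ for large $N$. Each jump changes $Q$ by $O(1/N)$, so for $0<\alpha\le1$,
$$\mathcal Ge^{\alpha NQ}\le Ne^{\alpha NQ}\big(\alpha\,\mathcal GQ+C\alpha^2\big).$$
For small $\alpha$, this is nonpositive on $\{r\le Q\le2r\}$ and at most $C'Ne^{\alpha Nr}$ on $\{Q<r\}$.

Profiles with $Q<r$ exist for large $N$, as one sees by drawing the $x_i$ independently with means $f(v_i)$. Start from such a profile, and let $\tau$ be the first time that $Q>2r$. Dynkin's formula gives
$$\mathbb P(\tau\le T)\le(1+C'NT)\,e^{-\alpha Nr}.$$
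Take $T=e^{cN}$ with $c=\alpha r/3$. ∎

### Proof of Theorem 3

*Outline.* The instability statements are in Lemma 1. For the converses, we cut the line into intervals and let each interval play its own action. Lemma 4 reduces the stability of the boundaries to a matrix problem. We then show that this problem has a solution unless $\pi$ is normal.

Let $\varphi$ be the density of $\pi$. Let $p_v$ and $\bar w(v)$ be the density and mean of $P_v$. Define the smooth function
$$\tau_v(t)=\frac{\partial_vP_v(w>t)}{p_v(t)}=\frac\beta{p_v(t)}\int_t^\infty\big(w-\bar w(v)\big)p_v(w)\,dw>0.\tag{13}$$

**Lemma 4.** *Let $t_1<\dots<t_K$ and $\tau_{ij}=\tau_{t_i}(t_j)$. Suppose a real $K\times K$ matrix $A$ has all eigenvalues of real part below one, and*
$$\sum_jA_{ij}\tau_{ij}=1\quad\text{for every }i.\tag{14}$$
*If $K\ge2$, some game with $K+1$ actions has a harmful steady state. If $K=1$ and $P_{t_1}(w>t_1)\ne\pi(w>t_1)$, some binary game with complements has one.*

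*Proof. Step 1: A smooth response.* Change coordinates linearly so that $\theta_j$ is the share of actions $j,\dots,K$. Let $\chi$ be smooth and nondecreasing, equal to $0$ below $-1$ and to $1$ above $1$. For small $\delta>0$, put $F_j(v)=\chi((v-t_j)/\delta)$ and $z=PF$. Each $F(v)$ is a distribution over at most two actions, and
$$z_j'(v)=\int F_j'(t)\,p_v(t)\,\tau_v(t)\,dt>0.$$
Define $\alpha_i\in\mathbb R^K$ by $\alpha_{ij}=A_{ij}/p_{t_i}(t_j)$. By (14), $\alpha_i\cdot z'(v)\to1$ uniformly on $|v-t_i|\le\delta$ as $\delta\to0$.

Let $I=[t_1-1,t_K+1]$. Choose a smooth nondecreasing $q:\mathbb R\to\mathbb R$ with $q(z_1(v))=v$ on $I$. Choose a smooth $\ell:\mathbb R\to\mathbb R^K$, supported in the interior of $I$, with
$$\ell(v)=\frac{\alpha_i}{\alpha_i\cdot z'(v)}\qquad\text{for }|v-t_i|\le\delta.$$
Set
$$r(\theta)=q(\theta_1)+\ell(q(\theta_1))\cdot\big(\theta-z(q(\theta_1))\big),\qquad\sigma_0=F\circ r.$$
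To make its derivative bounded, precompose $\sigma_0$ with a smooth compactly supported map that is the identity near $\Delta$.

For $v\in I$ we have $r(z(v))=v$. For $v\notin I$, the point $r(z(v))$ lies at or beyond the nearer endpoint of $I$. Thus $F=\sigma_0(PF)$. For $|v-t_i|\le\delta$, the identity $\ell\cdot z'=1$ gives $\nabla r(z(v))=\ell(v)$. Hence $\sigma_0'(z(v))=F'(v)\ell(v)^\top$ for all $v$.

*Step 2: Stability.* As $\delta\to0$, $J(y_F)$ converges in operator norm to
$$\psi\longmapsto\sum_i\frac{\varphi(t_i)}{h(t_i)}\big(\alpha_i\cdot\psi(t_i)\big)\,k_{t_i}\mathbf e_i.$$
The range of this operator lies in the span of the vectors $\varphi(t_j)k_{t_j}\mathbf e_j$. In that basis its matrix is $(\alpha_{ij}p_{t_i}(t_j))=A$. By upper semicontinuity of the spectrum, $F$ is stable for small $\delta$.

*Step 3: The aggregate.* Let $\bar F=\int F\,d\pi$. If $K\ge2$, then $\bar F$ gives positive share to at least three actions, so $\sigma_0(\bar F)\ne\bar F$.

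If $K=1$, then $r=q$, so $\sigma_0$ is nondecreasing on $[0,1]$. It equals $0$ or $1$ outside $[z(t_1-\delta),z(t_1+\delta)]$. This interval shrinks to $P_{t_1}(w>t_1)$, while $\bar F\to\pi(w>t_1)\in(0,1)$. Again $\sigma_0(\bar F)\ne\bar F$ for small $\delta$. Fix such a $\delta$.

*Step 4: Realization by a game.* Return to the original coordinates. Mix $\sigma_0$ with a small weight on the barycenter of $\Delta$, and call the result $\sigma_1$. Take payoffs
$$u_a=\log\frac{\sigma_{1,a}}{1-\sum_{a'}\sigma_{1,a'}},$$
logit tastes and MLE. An agent with sample mean $z$ then has choice probabilities $\sigma_1(z)$. So the response $\sigma$ is the $n$th Bernstein polynomial of $\sigma_1$, which converges to $\sigma_1$ in $C^1(\Delta)$. When $K=1$, it is nondecreasing.

Extend $\sigma-\sigma_1$ from $\Delta$ to $\mathbb R^K$ by a bounded linear extension operator on $C^1$. For a small mixing weight and large $n$, the extended $\sigma$ takes values in $\Delta$ and is arbitrarily $C^1$-close to $\sigma_0$. By regularity, the corresponding maps $b$ are also $C^1$-close.

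Since $J(y_F)-I$ is invertible, the implicit function theorem gives a zero $y$ of the new map $b$ near $y_F$. Then $f=\sigma(y/h)$ is a steady state. It is stable by upper semicontinuity of the spectrum. By dominated convergence its aggregate is close to $\bar F$, so the aggregate is not a fixed point of $\sigma$. ∎

*Proof of Theorem 3.1.* Suppose no game with three or four actions has a harmful steady state. We show that $\pi$ is normal.

*Two boundaries.* Fix $t_1<t_2$, and write $a=\tau_{11}$, $a'=\tau_{22}$ and $c=\tau_{12}\tau_{21}$. Choose $A_{11}=1-u$ and $A_{22}=1-u'$ freely, and let (14) determine the other entries. Both eigenvalues of $A$ have real part below one if and only if $I-A$ has positive trace and determinant. These conditions read
$$u+u'>0,\qquad cuu'-(1-a+au)(1-a'+a'u')>0.$$
If $c>aa'$, they hold for large $u=u'$. With $u'=1-u$, the first holds and the second becomes
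$$(aa'-c)u^2+(c-aa'+a'-a)u+a-1>0.$$
This has a solution if $c<aa'$, or if $c=aa'$ and $a\ne a'$. By Lemma 4, we must therefore have $a=a'$ and $c=aa'$. So there is $\rho>0$ with
$$\tau_s(t)\,\tau_t(s)=\rho^2\quad\text{for all }s,t.\tag{15}$$

*Three boundaries.* Fix $t_1<t_2<t_3$, with indices taken modulo $3$. Define $\zeta>0$ by $\tau_{12}\tau_{23}\tau_{31}=(\rho\zeta)^3$. By (15), there are $d_i>0$ with
$$\tau_{i,i\pm1}=\rho\,\zeta^{\pm1}d_{i\pm1}/d_i.$$
If $\zeta\ne1$, set
$$A_{ii}=0,\qquad A_{i,i\pm1}=\pm\frac{d_i}{d_{i\pm1}}\cdot\frac1{\rho(\zeta-\zeta^{-1})}.$$
This matrix satisfies (14). It is similar to a skew-symmetric matrix, so its eigenvalues have real part zero, and Lemma 4 gives a contradiction. Hence $\zeta=1$ for all triples. Together with (15), this yields
$$\tau_s(t)=\rho\,g(t)/g(s),\qquad g(t):=\tau_0(t).$$

*Normality.* By (13), $\partial_t\big(p_s(t)\tau_s(t)\big)=-\beta(t-\bar w(s))p_s(t)$. Substituting the last display gives
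$$\rho g'(t)+\rho g(t)\big[\beta(s-t)+(\log\varphi)'(t)\big]=-\beta\big(t-\bar w(s)\big)g(s).$$
Apply $\partial_s\partial_t$ to obtain $\rho g'(t)=-g'(s)$. Setting $s=t$ shows that $g$ is constant. The equation then says that $(\log\varphi)'$ is affine, so $\pi$ is normal. ∎

*Proof of Theorem 3.2.* Let $R(t)=P_t(w>t)$. By (13), $R'(t)=p_t(t)(\tau_t(t)-1)$. Moreover,
$$2R(t)-1=\frac{\int_0^\infty e^{-\beta r^2/2}\,[\varphi(t+r)-\varphi(t-r)]\,dr}{\int_0^\infty e^{-\beta r^2/2}\,[\varphi(t+r)+\varphi(t-r)]\,dr}.$$
Laplace's method gives $\sqrt\beta\,(2R(t)-1)\to c_0(\log\varphi)'(t)$ as $\beta\to\infty$, for a universal constant $c_0>0$.

If $\varphi$ is not log-concave, there are $s<s'$ with $(\log\varphi)'(s)<(\log\varphi)'(s')$. For all large $\beta$ we then have $R(s)<R(s')$, so $R'>0$ on some interval. Since $\pi(w>t)$ is decreasing in $t$, that interval contains a point $t_1$ with $R(t_1)\ne\pi(w>t_1)$. Apply Lemma 4 with $K=1$ and $A=1/\tau_{t_1}(t_1)<1$. ∎
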